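# A Context-Free Bonus Suffices: Gap-Dependent Logarithmic Regret for Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample Average Uncertainty (SAU), proposed by Zhu and Rigotti, explores by perturbing each predicted value by an amount that does not depend on the current context. The method is meant for contextual bandits, but its main theorem, a regret bound of order $\sum_a\log n/\Delta_a$, concerns only bandits without contexts. We first show that this theorem is false as stated: SAU-Sampling can have regret $n^{1-o(1)}$ with two arms.

We then modify the algorithm and prove a bound of the same form for linear contextual bandits whose contexts are regularly spread over a convex set. Let $\delta_a$ be the absolute value of the largest advantage of arm $a$ over its competitors. At every horizon, the regret is at most a polynomial in the dimension times $\sum_a\log n/\delta_a$, plus an explicit term independent of $n$. Earlier logarithmic bounds for continuous contexts depend on margin constants and on the probabilities and design matrices of the optimal regions. They also require either tuning to these quantities or a diversity assumption. Our bound involves none of them, and the algorithm knows neither the gaps nor the horizon. A local lower bound shows that the coefficient of $\log n$ is tight, instance by instance, up to a polynomial in the dimension and the number of arms.

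## 1 Introduction

A learner that chooses among actions with unknown rewards must balance using what it knows against learning more. In a multi-armed bandit the price of this balance is well understood: an arm whose mean is $\Delta_a$ below the best costs about $\log n/\Delta_a$ over $n$ steps [2, 3]. Upper confidence bounds and Thompson Sampling achieve this by keeping one measure of uncertainty per arm.

With contexts, these methods compute a separate uncertainty for each context, through a confidence set or a posterior over the model. Zhu and Rigotti [1] suggested that one number per arm might still be enough. Their algorithms perform well in contextual experiments. Their main theorem asserts that, without contexts and with rewards in $[0,1]$, SAU-Sampling has regret at most

$$\sum_{a:\Delta_a>0}\Big(\frac{96\log n}{\Delta_a}+6\Delta_a\Big)\tag{1}$$

for all large $n$.

Two obstacles stand in the way of a contextual version of (1). First, an arm is observed only where it is played, so many pulls need not say much about the contexts where it is optimal. Second, with continuous contexts the gap between the two best arms vanishes on the decision boundary, so it is not clear what should replace $\Delta_a$.

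In this paper we resolve both for linear rewards, using convexity. The set on which an arm wins is convex, and one observation drawn from a convex set carries information about a linear function at *every* point of the set. A single count can therefore measure the uncertainty on a whole decision region. Convexity also bounds the mass near the boundary of a region relative to the mass of the region, so the size of the region cancels from the regret.

We prove three results. Proposition 1 disproves (1) for the original algorithm. Theorem 1 gives a finite-time bound with leading term $\sum_a\log n/\delta_a$ for a modified algorithm, SAU-Witness, in linear contextual bandits. Theorem 2 shows that the gaps $\delta_a$ determine the local difficulty of an instance up to polynomial factors.

## 2 Problem Formulation: Linear Contextual Bandits

There are $K\ge2$ arms. At step $t$ the learner sees a context $x_t$, drawn independently of the past from an unknown law $P$ on a compact convex subset $X$ of the unit ball of $\mathbb R^p$. It selects an arm $a_t$ and receives $r_t\in[0,1]$. Given the past, $x_t=x$ and $a_t=a$, the reward has mean $\mu_a(x)=x^\top\theta_a$, where $\|\theta_a\|\le1$. Put

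$$\mu_*=\max_a\mu_a,\qquad \Delta_a=\mu_*-\mu_a,\qquad \mathrm{Reg}(n)=\mathbb E\sum_{t\le n}\Delta_{a_t}(x_t).$$

The *advantage* and the *gap* of arm $a$ are

$$\gamma_a(x)=\mu_a(x)-\max_{c\ne a}\mu_c(x),\qquad \delta_a=\Big|\max_{x\in X}\gamma_a(x)\Big|.$$

The function $\gamma_a$ is concave. We call $a$ *leading* if $\max\gamma_a>0$ and *dominated* if $\max\gamma_a<0$. The multi-armed bandit is the case $X=\{1\}$. There $\delta_a=\Delta_a$ for a suboptimal arm, and the gap of a unique optimal arm is the smallest of these.

**Assumption 1.** For a known $d\ge1$, every convex Borel set $D\subset X$, every $y\in D$ and every $s\in[0,1]$,

$$P\big((1-s)D+sy\big)\ge(1-ds)\,P(D).$$

This is a weak form of the measure contraction property [16], and $d$ plays the role of a dimension. It is preserved by injective affine maps, so contexts may be rescaled and given an intercept. A point mass satisfies it with $d=1$. If $X$ is any convex body of dimension $k$, it holds in the following cases.

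- $P$ is uniform, with $d=k$, because volumes scale by $(1-s)^k$.
- The largest and smallest values of the density have ratio $\varrho$, with $d=\varrho k$, because the removed layer has relative volume at most $ks$.
- The log-density is $\ell$-Lipschitz, with $d=k+\ell\,\mathrm{diam}(X)$, by a change of variables. For a standard Gaussian truncated to a ball of radius $O(\sqrt k)$ this gives $d=O(k)$.

The assumption does not involve the reward parameters. Iterating it shows that $P$ has support $X$. In particular $0\le\mu_a\le1$ on $X$.

## 3 Exploration based on a Context-Free Bonus

### 3.1 Sample Average Uncertainty

Let $n_a$ be the number of pulls of arm $a$, and let $S_a^2$ be one plus the sum of its squared prediction residuals. SAU-Sampling [1] pulls each arm once. It then sets $\tau_a^2=S_a^2/n_a$, adds independent $\mathcal N(0,\tau_a^2/n_a)$ noise to each prediction, and plays the largest perturbed value.

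We keep this form of decision: the learner maximizes a prediction plus a random perturbation that is fixed before the context is seen and decays with a count. We make three changes.

1. The scale $\tau_a$ is replaced by a deterministic one. Proposition 1 shows that the empirical scale can collapse.
2. At most one arm is perturbed at each step, and only the pulls an arm makes on its own turn are counted.
3. Each arm stores one past context, its *witness*. The arm receives no bonus while it wins comfortably at its witness. This avoids a second factor $\log n$ from exploration near decision boundaries.

### 3.2 SAU-Witness

Let $\kappa$ be a sufficiently large absolute constant, fixed in Lemma 3. The algorithm runs in epochs $i=1,2,\dots$ and discards its data between them. Epoch $i$ uses $L=2^iK$ and lasts $\lfloor e^L\rfloor$ steps. Within it, set

$$q=\frac1{2K},\qquad \lambda(j)=p\big(L+K\log(Lj)\big),\qquad w(j)=d\sqrt{\frac{\kappa\,\lambda(j)}{j}}\quad(j\ge1).$$

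**Algorithm 1 (SAU-Witness, one epoch).** Start with $\hat\theta_a=0$, $m_a=1$ and no witnesses. Write $f_a(x)=x^\top\hat\theta_a$ and $w_a=w(m_a)$. Arm $a$ is *eligible* if it has no witness, or if its witness $y_a$ satisfies

$$f_a(y_a)-\max_{c\ne a}f_c(y_a)<4d\,w_a .$$

At each step $t$:

1. Draw the turn $A_t$. It equals each arm with probability $q$, and is empty with probability $1/2$. If $A_t$ is an eligible arm, this arm is *boosted*.
2. Observe $x_t$ and play
$$a_t=\arg\max_a\big\{f_a(x_t)+w_a\mathbf 1\{a\text{ is boosted}\}\big\}.$$
Ties go to the boosted arm, and then to the smallest index.
3. If an arm was boosted, make $x_t$ its witness. If $a_t=A_t$, increase $m_{a_t}$ by one.
4. Let $\hat\theta_{a_t}$ minimize $\|\theta\|^2+\sum(r_s-x_s^\top\theta)^2$ over the unit ball. The sum runs over all pulls of $a_t$ in the epoch.

Choosing an action takes two evaluations of the $K$ predictors, hence $O(Kp)$ operations. No posterior or context-dependent confidence width is computed.

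### 3.3 Novelty and comparison with related approaches

Without contexts, the optimal coefficient of $\log n$ for bounded rewards is known and is attained together with the minimax rate [4]. See [5] for a recent general characterization. Our improvement concerns the contextual problem.

Gap-dependent contextual bounds such as [6, 7, 8] require a positive gap between the best and second-best arm at every context. On a convex support this fails as soon as two arms are leading. Kim, Lai and Xu [9] develop an asymptotic theory for bandits with covariates. The closest finite-time results for continuous contexts are the following.

| Algorithm | Growth in $n$ | Requirement |
|---|---|---|
| OLS bandit [10, 11] | $\log n$ | forced sampling tuned to constants of the instance |
| Greedy [12] | $\log n$ | covariate diversity, which excludes an intercept |
| LinUCB [13] | $\log^2n$, attained on some instances | no tuning to the instance |
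| Truncated LinUCB [13] | $\log n$ | the horizon and a constant of the instance |
| Truncated LinUCB [13] | $\log n\log\log n$ | the horizon |
| **SAU-Witness** | $\log n$ | Assumption 1 |

The bounds of [10, 11, 13] depend on a margin constant and on lower bounds for the probability and the design matrix of each optimal region. These can be far smaller than the gap. Suppose the contexts are uniform on a $k$-dimensional simplex and an arm is optimal on a corner of relative height $\varepsilon$. For fixed slopes its gap is of order $\varepsilon$, while its region has probability $\varepsilon^k$. In Theorem 1 this arm contributes only $\mathrm{poly}(k)/\varepsilon$ to the coefficient of $\log n$. To our knowledge, no earlier algorithm has a finite-time $\log n$ bound that depends on the reward parameters only through the $\delta_a$, even with context-dependent exploration.

Several ingredients have precedents. Switching off exploration appears in [12, 13], and perturbing each arm only with probability of order $1/K$ appears in [14]. Bounding regret by cumulative squared prediction error follows [15]. Lemma 1(b) is an elementary small-ball inequality of the type in [17], Lemma 4 is the standard follow-the-leader argument [18], and squaring the horizon is taken from [19]. Proposition 1 uses an unlucky initial run of rewards, as does the lower bound for the bootstrap in [20]. The new steps are Lemma 3, which shows that one count per arm controls the error at all contexts, and the witness and charging arguments of Appendix C.

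## 4 SAU in Multi-Armed and Linear Contextual Bandits

### 4.1 SAU-Sampling in multi-armed bandits

**Proposition 1.** *Let arm 1 be Bernoulli$(3/4)$ and let arm 2 always pay $1/2$. SAU-Sampling, with sample means as predictions and initial predictions in $[0,1]$, satisfies $\mathrm{Reg}(n)\ge n\,e^{-O(\sqrt{\log n})}$.*

The proof is in Appendix A. Thus (1) fails for large $n$. The argument in [1] uses a lemma of [20] that involves the expected reciprocal of a probability conditional on the history, but it bounds the unconditional probability instead.

### 4.2 SAU-Witness in linear contextual bandits

**Theorem 1.** *There is an absolute constant $C$ such that the following holds under Assumption 1. Let $u\in[0,1]$ be such that $\bar\delta_a=\max\{\delta_a,u\}$ is positive for all $a$. Then, for every $n\ge1$, SAU-Witness satisfies*

$$\mathrm{Reg}(n)\le Cnu+C\,p\,d^3\log(2d)\sum_{a=1}^K\frac{\log n+K\log^2(2dpK/\bar\delta_a)}{\bar\delta_a}.$$

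The proof is in Appendices B and C. The number $u$ appears only in the analysis.

If all gaps are positive, take $u=0$. The regret is then at most

$$C\,p\,d^3\log(2d)\sum_a\frac{\log n}{\delta_a}$$

plus a term independent of $n$. For a multi-armed bandit with a unique best arm, $p=d=1$ and we recover the leading term of (1) up to an absolute constant. Taking $u=n^{-1/2}$ gives regret $\mathrm{poly}(p,d,K)\sqrt n\log^2(2n)$ on every instance, including those with a zero gap.

### 4.3 The gaps determine the difficulty of an instance

The sum over arms in Theorem 1 is already necessary without contexts [2]. We now give a lower bound at each contextual instance. Call a policy *consistent* if $\mathrm{Reg}(n)=o(n^\alpha)$ for every $\alpha>0$ on every instance with positive gaps. SAU-Witness is consistent.

Consider Bernoulli rewards in a model with an intercept, and an instance with $\delta=\min_c\delta_c>0$. Let $a$ attain this minimum, choosing a dominated arm if possible. Let $\nu_s$ be the instance in which $\mu_a$ is replaced by $\mu_a-s$, and put

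$$I=\Big[-\frac{\delta}{8d},\ \Big(1-\frac1{8d}\Big)\delta\Big].$$

**Theorem 2.** *Let Assumption 1 hold. Suppose that for $|s|\le2\delta$ the instance $\nu_s$ belongs to the model and $\mu_a-s$ takes values in $[1/4,3/4]$. Then every consistent policy satisfies*

$$\limsup_{n\to\infty}\ \sup_{s\in I}\frac{\mathrm{Reg}_{\nu_s}(n)}{\log n}\ \ge\ \frac1{1024K\delta}\ \ge\ \frac1{1024K^2}\sum_c\frac1{\delta_c}.$$

The proof is in Appendix D. Gaps are 1-Lipschitz in $s$, so the gap of each arm $c$ stays at least $\delta_c/(8d)$ on $I$. For SAU-Witness, Theorem 1 therefore bounds the left side by $Cpd^4\log(2d)\sum_c1/\delta_c$. The two bounds agree up to a polynomial in $p,d,K$, however small or ill-conditioned the optimal regions are.

## 5 Conclusion and Discussion

The guarantee claimed for SAU-Sampling does not hold, but its central idea is sound for linear rewards and regular contexts. A bonus that ignores the current context gives logarithmic regret, governed by one gap per arm as in the multi-armed case.

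The result has limitations. Assumption 1 excludes discrete covariates other than an intercept. The constant $\kappa$ is conservative. We do not claim that the power of $d$ is optimal: when all constants of the instance are fixed and known, [13] has a better dependence on the dimension. Our bonus also does not adapt to the noise level. Restoring a safe residual-based scale remains open, as does the case of networks, whose decision regions need not be convex.

## Appendix A. Proof of Proposition 1

Let $m=\lceil\sqrt{32\log n}\rceil$. First run the algorithm with arm 1 always paying zero. Only the first residual of each arm can be nonzero, so the noise variance of arm $a$ is at most $2/n_a^2$. We count the pulls of arm 1 in three groups.

- At most $m$ occur while $n_1<m$.
- After initialization, arm 2 is chosen with probability at least $1/2$ at each step. So the expected number of further pulls of arm 1 while $n_2<m$ is at most $m$.
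- When $n_1,n_2\ge m$, the Gaussian tail bound shows that arm 1 is chosen with probability at most $e^{-m^2/32}\le1/n$.

The expected total is at most $3m$. With probability at least $1/2$, arm 1 is therefore pulled at most $6m$ times.

Now use the same Gaussian variables on the true instance. The first $6m$ rewards of arm 1 are zero with probability $4^{-6m}$, independently of these variables. When both events occur, the two runs coincide. Hence $\mathrm{Reg}(n)\ge\frac18\,4^{-6m}(n-6m)$. ∎

## Appendix B. Four lemmas

We write $P[g]=\int g\,dP$ and $P[g;U]=\int_Ug\,dP$. The letter $C$ denotes absolute constants. In this appendix they do not depend on $\kappa$.

### B.1 Convex sets

**Lemma 1.** *Let $D\subset X$ be a convex Borel set.*

*(a) If $\phi$ is continuous and concave, $y\in D$, $\phi(y)>0$ and $v>0$, then*

$$P(D\cap\{|\phi|\le v\})\le\frac{2dv}{\phi(y)}\,P(D\cap\{\phi\ge-v\}).$$

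*(b) If $U\subset D$ and $P(U)\ge P(D)/3$, then every linear $h$ satisfies*

$$P(U)\sup_Dh^2\le288\,d^2\,P[h^2;U].$$

**Proof.** (a) Let $s=2v/\phi(y)$. We may assume $s<1$. The set $D'=D\cap\{\phi\ge-v\}$ is convex and contains $y$. On its subset $(1-s)D'+sy$ we have $\phi\ge-(1-s)v+2v>v$. By Assumption 1, the rest of $D'$ has probability at most $dsP(D')$.

(b) Take $y\in D$ with $h(y)\ne0$. Apply (a) to $\pm h$ with $v=|h(y)|/(12d)$. The set $D\cap\{|h|\le v\}$ has probability at most $P(D)/6\le P(U)/2$. Hence $P[h^2;U]\ge v^2P(U)/2$. ∎

### B.2 Concentration

Fix an epoch and number its steps from 1. All quantities are evaluated at the start of a step, and we usually omit the step index. Since $L\ge2K\ge4$, the sequence $w(j)$ is decreasing, $w(j)\le\sqrt2\,w(j+1)$, and $w(1)\ge2$ for $\kappa\ge1$.

Let $e_a=f_a-\mu_a$, so that $|e_a|\le2$. Let $G_a$ be the set on which $a$ is greedy, with ties going to the smallest index. Define

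$$W_a=\{f_a+w_a\ge\max_cf_c\},\qquad R_a=\begin{cases}W_a&\text{if $a$ is eligible,}\\ G_a&\text{otherwise.}\end{cases}$$

These sets are convex. On its own turn, arm $a$ is played exactly on $R_a$. We always have

$$G_a\subset R_a\subset W_a,\qquad P(W_a)\le2P(R_a).\tag{2}$$

For an ineligible arm, the last inequality is Lemma 1(a) with $D=X$, $\phi=f_a-\max_{c\ne a}f_c$, $y=y_a$ and $v=w_a$.

Let $\pi_a(x)$ be the conditional probability of playing $a$ in context $x$. Then

$$\tfrac12\mathbf 1_{G_a}+q\mathbf 1_{R_a}\le\pi_a\le\mathbf 1_{R_a}.\tag{3}$$

Let $n_{a,t}$ count all pulls of $a$ before step $t$, and put

$$\Pi_{a,t}[g]=\sum_{s<t}P[g\,\pi_{a,s}],\qquad \Lambda_{a,t}=\sum_{s<t}qP(R_{a,s}),\qquad N_{a,t}=n_{a,t}+\Pi_{a,t}[1].$$

**Lemma 2.** *There are nondecreasing processes $Z_{a,t}\ge1$, determined before step $t$ and equal to $1$ at $t=1$, such that at every step*

$$m_a\le2\Lambda_a+Z_a,\qquad \Lambda_a\le2(m_a+Z_a),\qquad N_a\le CK(m_a+Z_a),\tag{4}$$

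$$\Pi_a[e_a^2]\le C\big(Z_a+p\log(2+N_a)\big).\tag{5}$$

*With probability at least $1-e^{-L}$, we have $\sum_aZ_{a,t}\le43L$ throughout the epoch.*

**Proof.** Let $\mathbb E_s$ denote expectation given the history before step $s$. For bounded variables $Y_{s,a}$ that vanish unless $a_s=a$, put

$$\mathcal M_{a,t}=\exp\sum_{s<t}\big(Y_{s,a}-\mathbb E_s[e^{Y_{s,a}}-1]\big).$$

Only one arm is pulled per step. So for any set $\mathcal J$ of arms determined before step $s$,

$$\mathbb E_s\prod_{a\in\mathcal J}e^{Y_{s,a}}=1+\sum_{a\in\mathcal J}\mathbb E_s[e^{Y_{s,a}}-1]\le\exp\sum_{a\in\mathcal J}\mathbb E_s[e^{Y_{s,a}}-1].$$

Thus the product of the $\mathcal M_a$, each stopped at its own stopping time, is a supermartingale. By linearity, this remains true when each $\mathcal M_a$ is a probability mixture of such processes.

Let $\zeta_a=\max_t\log\mathcal M_{a,t}\ge0$. Stopping each factor when it reaches $e^{z_a}$ gives

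$$\Pr(\zeta_a\ge z_a\text{ for all }a)\le e^{-\sum_az_a}.$$

At most $2^{z+K}$ vectors of nonnegative integers have sum $z$. Taking $z=10L$, we get

$$\Pr\Big(\sum_a\zeta_a\ge10L+K\Big)\le2^K(2/e)^{10L}\le e^{-L}/4.$$

We use four families of processes, and let $Z_{a,t}$ be one plus the sum of the four running maxima of $\log\mathcal M_a$. The probability claim follows, since $K+4(10L+K)\le43L$.

The first three families use $Y_{s,a}=\pm\mathbf 1\{a_s=A_s=a\}$ and $Y_{s,a}=\mathbf 1\{a_s=a\}$. They give the first two inequalities in (4), and $n_a\le2\Pi_a[1]+Z_a$. By (3), $\Pi_a[1]\le2K\Lambda_a$, which gives the third.

For the fourth family, fix $\theta$ in the unit ball. Let $h(x)=x^\top(\theta-\theta_a)$ and

$$\xi_s(\theta)=\mathbf 1\{a_s=a\}\big[(r_s-x_s^\top\theta)^2-(r_s-\mu_a(x_s))^2\big].$$

Then $|\xi_s|\le4$, $\mathbb E_s\xi_s=P[h^2\pi_{a,s}]$ and $\mathbb E_s\xi_s^2\le9\,\mathbb E_s\xi_s$. Take $Y=-\xi_s/18$. Since $e^Y-1\le Y+Y^2$,

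$$36\log\mathcal M_{a,t}\ge\Pi_{a,t}[h^2]-2\sum_{s<t}\xi_s(\theta).$$

For each $l\ge1$, spread weight $2^{-l}$ uniformly over a $2^{-l}$-net of the ball with at most $(3\cdot2^l)^p$ points, and form the mixture. For each point of the $l$-th net, the right side above is at most $C(Z_a+pl)$.

Now take $l=\lceil\log_2(2+N_a)\rceil$ and the net point closest to $\hat\theta_a$. Replacing this point by $\hat\theta_a$ changes the right side by $O(1)$. Finally $\sum_s\xi_s(\hat\theta_a)\le1$ by the definition of $\hat\theta_a$. This proves (5). ∎

Let $T$ be the last step of the epoch with $\sum_aZ_{a,T}\le43L$. The event $\{t\le T\}$ is determined before step $t$. From now on $Z_a$ means $Z_{a,T}$, and we use it only in pathwise inequalities. Since $N_a\le2e^L$, Lemma 2 gives, for $t\le T$ and every $M\ge0$,

$$\Pi_a[e_a^2]\le C\big(Z_a+p\min\{L,\log(Lm_a)\}\big),\tag{6}$$

$$\sum_{s\le T:\ m_{a,s}\le M}qP(R_{a,s})\le2M+3Z_a.\tag{7}$$

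### B.3 One count controls all contexts

An arm can be kept away from its good contexts by competitors that are overestimated. The next lemma shows that this affects only a small fraction of its counted pulls.

Call arm $c$ *$j$-inaccurate at $x$* if

$$|e_c(x)|>\max\{w(j)/4,\ \Delta_c(x)/2\}.$$

Call it *$j$-inaccurate* if this holds at some $x\in X$.

**Lemma 3.** *If $\kappa$ is a large enough absolute constant, the following hold at all steps $t\le T$.*

*(a) For all $a$ and $x$, $\ |e_a(x)|\le\frac18\max\{w_a,\Delta_a(x)\}$.*

*(b) There are numbers $M_c(j)\ge0$, not depending on $t$, with $\sum_cM_c(j)\le j/32$ and the following property. If $c$ is $j$-inaccurate at $x$, then $m_c\le M_c(j)$ and $w_c>\max\{2w(j),4\Delta_c(x)\}$.*

**Proof.** We show by induction on $t$ that, for an absolute constant $C_1\ge16$,

$$e_a(x)^2\le\frac{C_1d^2\big(Z_a+p\min\{L,\log(Lm_a)\}\big)}{j}\quad\text{whenever } j\le m_a\text{ and }\Delta_a(x)\le \frac{w(j)}2.\tag{8}$$

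*Inequality (8) at a step implies (a) and (b) at that step.* The right side of (8) is at most $44C_1w(j)^2/\kappa$. For large $\kappa$ this is at most $(w(j)/24)^2$. If $\Delta_a(x)\le w_a/2$, take $j=m_a$. Otherwise take the largest $j$ with $w(j)\ge2\Delta_a(x)$; then $j<m_a$ and $w(j)<3\Delta_a(x)$. In both cases (a) follows.

If $c$ is $j$-inaccurate at $x$, then (a) forces $|e_c(x)|\le w_c/8$. This gives the lower bound on $w_c$, and hence $m_c<j$. Applying (8) with index $m_c$ gives

$$m_c\le M_c(j):=\frac{16C_1\,j\,\big(Z_c+p\log(Lj)\big)}{\kappa\,\lambda(j)}.$$

Since $\sum_c(Z_c+p\log(Lj))\le43\lambda(j)$, these numbers sum to at most $j/32$ for large $\kappa$.

*The induction step.* Fix $t\le T$ and $a,j,x$ as in (8). Assume (a) and (b) at all earlier steps. If $j\le4Z_a$, then (8) follows from $|e_a|\le2$; this covers $t=1$. Otherwise let $t'\le t$ be the first step with $m_a=j$. By (4), $\Lambda_{a,t'}\ge3j/8$.

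For $s<t'$, let $\mathcal I_s$ be the set of $j$-inaccurate arms. Define the convex set

$$D_s=\{f_{a,s}+w_{a,s}\ge f_{c,s}\text{ for all }c\notin\mathcal I_s\}\supset W_{a,s}.$$

It contains $x$. Indeed $w_{a,s}\ge w(j)$, so (a) gives

$$f_{a,s}(x)+w_{a,s}\ge\mu_*(x)+\tfrac38w(j),$$

whereas $f_{c,s}(x)\le\mu_*(x)+w(j)/4$ for $c\notin\mathcal I_s$. Moreover, on $D_s\setminus W_{a,s}$ the greedy arm belongs to $\mathcal I_s$.

Call $s$ *obstructed* if $\sum_{c\in\mathcal I_s}P(G_{c,s})>P(R_{a,s})$. If $s$ is not obstructed, then $P(D_s)\le3P(R_{a,s})$ by (2). Lemma 1(b) then gives, for every linear $h$,

$$P(R_{a,s})\,h(x)^2\le288\,d^2\,P[h^2;R_{a,s}].\tag{9}$$

If $w(j)\ge8$, no arm is $j$-inaccurate and no step is obstructed. Otherwise $j>\kappa L/64$, and (b), (2) and (7) give

$$\sum_{s\text{ obstructed}}qP(R_{a,s})\le\sum_c\big(2M_c(j)+3Z_c\big)\le\frac j{16}+129L\le\frac j8$$

for large $\kappa$. In either case the unobstructed steps contribute at least $j/4$ to $\Lambda_{a,t'}$.

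Multiply (9) by $q$, take $h=e_{a,t}$, and sum over these steps. By (3),

$$j\,e_{a,t}(x)^2\le1152\,d^2\,\Pi_{a,t}[e_{a,t}^2].$$

With (6) this proves (8), for a constant $C_1$ that does not depend on $\kappa$. ∎

### B.4 Cumulative prediction error

**Lemma 4.** *Let $T'$ be a random step of the epoch such that $\{t\le T'\}$ is determined before step $t$. Then*

$$\mathbb E\sum_{t\le T'}P[e_{a,t}^2\pi_{a,t}]\le Cp\,\mathbb E\log(2+n_{a,T'}).$$

**Proof.** Number the pulls of $a$ by $l$. Let $\ell_l(\theta)=(r_l-x_l^\top\theta)^2$ and $V_l=\mathrm{Id}+\sum_{k\le l}x_kx_k^\top$. Let $\theta^{(l)}$ be the estimate after $l$ pulls. Optimality of two successive estimates over the ball gives

$$\|\theta^{(l-1)}-\theta^{(l)}\|_{V_l}^2\le\ell_l(\theta^{(l-1)})-\ell_l(\theta^{(l)})\le4\|x_l\|_{V_l^{-1}}\|\theta^{(l-1)}-\theta^{(l)}\|_{V_l}.$$

So the middle term is at most $16\|x_l\|^2_{V_l^{-1}}\le16\log(\det V_l/\det V_{l-1})$.

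By induction on $m$, the sum $\sum_{l\le m}\ell_l(\theta^{(l)})$ is at most the minimum of the regularized objective after $m$ pulls. Hence, for every $m$,

$$\sum_{l\le m}\big(\ell_l(\theta^{(l-1)})-\ell_l(\theta_a)\big)\le1+16p\log(1+m).$$

Apply this to the pulls made up to step $T'$ and take expectations. The conditional mean of the contribution of step $t$ is $P[e_{a,t}^2\pi_{a,t}]$. ∎

## Appendix C. Proof of Theorem 1

The constant $\kappa$ is now fixed and is absorbed into $C$. Consider the first $n'$ steps of an epoch. By Lemma 2, the steps after $T$ contribute at most $1$ to the expected regret. All sums over time below are restricted to $t\le\min\{T,n'\}$.

Put $\eta_a=\bar\delta_a/(16d)$. Let $J_a$ be the smallest $j$ with $w(j)\le\eta_a/(16d)$, and let $\beta_a=\kappa d^2\lambda(J_a)$. Then

$$L\le J_a\le257\,d^2\beta_a/\eta_a^2.\tag{10}$$

Call $a$ *minor* if $\delta_a<u$. In this proof, "leading" and "dominated" refer only to arms that are not minor.

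### C.1 The boundary of a leading arm

For a leading arm let $X_a=\{\gamma_a\ge0\}$. Apply Lemma 1(a) to $\gamma_a$ at its maximizer. For $0<v\le4\eta_a$ it gives first $P(\gamma_a\ge-v)\le2P(X_a)$, and then

$$P(|\gamma_a|\le v)\le\frac{v}{4\eta_a}P(X_a).\tag{11}$$

In particular $P(\gamma_a>\eta_a)\ge\frac34P(X_a)$. Define

$$b_a(v)=\frac{v^2P(X_a)}{4\eta_a}.$$

By (11), this bounds the integral of any loss that is at most $v$ and vanishes outside $\{|\gamma_a|\le v\}$.

Let $\rho_t=\sum_cP[\Delta_c;G_c]$ be the regret of the greedy rule. Call a leading arm *starved* if $P(X_a\cap G_a)<P(X_a)/2$. The greedy rule then loses more than $\eta_a$ on $\{\gamma_a>\eta_a\}\setminus G_a$, a set of probability at least $P(X_a)/4$. These sets are disjoint, so

$$\sum_{a\text{ starved}}b_a(\eta_a/2)\le\rho_t/4.\tag{12}$$

### C.2 Decomposition of the regret

Let $a_*(x)$ be the optimal arm of smallest index. Define the costs of overestimation, underestimation and boosting:

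$$\begin{aligned}
O_a&=P\big[\Delta_a;\ G_a\cap\{0<\Delta_a\le2e_a\}\big],\\
U_a&=P\big[3|e_a|;\ W_a\cap\{a_*=a,\ \gamma_a\le3|e_a|\}\big],\\
B_a&=q\,P\big[\Delta_a;\ W_a\cap\{0<\Delta_a\le3w_a\}\big]\,\mathbf 1\{a\text{ is eligible}\}.
\end{aligned}$$

We claim that

$$\rho_t\le\sum_a(O_a+U_a),\qquad \mathbb E_t\Delta_{a_t}(x_t)\le\rho_t+\sum_a(U_a+B_a).\tag{13}$$

Fix $x$, let $a=a_*(x)$, and let $c$ have $\Delta_c(x)>0$. At $x$ we have $\gamma_a\le\Delta_c$, and $|e_a|\le w_a/8$ by Lemma 3(a).

Suppose $c$ is greedy, so that $\Delta_c\le e_c-e_a$. If $\Delta_c\le2e_c$, the loss is counted in $O_c$. Otherwise $\Delta_c<2|e_a|$ and $f_c-f_a\le|e_a|\le w_a$, so it is counted in $U_a$.

Suppose instead that $c$ is boosted and played. Then $x\in W_c$, and Lemma 3(a) gives

$$\Delta_c\le w_c+\tfrac18(w_c+\Delta_c)+|e_a|.$$

Hence $\Delta_c\le3\max\{w_c,|e_a|\}$. If $w_c\ge|e_a|$, the loss is counted in $B_c$. Otherwise

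$$\max_{c'}f_{c'}-f_a\le w_c+f_c-f_a\le\tfrac98w_c+|e_a|\le w_a,$$

so it is counted in $U_a$. The probabilities of the turns sum to less than one, which proves (13).

We split each of $O_a,U_a,B_a$ into a *large part*, where the integrand exceeds $\eta_a/2$, and a *small part*. Small parts vanish for dominated arms. Summed over the minor arms, the small parts of each type are at most $u$.

### C.3 Estimation costs

The large part of $O_a$ is at most $8P[e_a^2;G_a]/\eta_a$.

The large part of $U_a$ vanishes unless $w_a>\eta_a$, which implies $m_a\le J_a$. By (2) and Lemma 1(b), it is at most

$$18P[e_a^2;W_a]/\eta_a\le Cd^2P[e_a^2;R_a]/\eta_a.$$

For a leading arm, the small parts of $O_a$ and $U_a$ are at most $b_a(v)$ and $b_a(v')$, where

$$v=\min\{\eta_a/2,\ 2\sup_{G_a}|e_a|\},\qquad v'=\min\{\eta_a/2,\ 3\sup_{X_a}|e_a|\}.$$

By (12), starved arms contribute at most $\rho_t/2$ in total. If $a$ is not starved, apply Lemma 1(b) with $(D,U)=(G_a,G_a)$ and with $(D,U)=(X_a,X_a\cap G_a)$. This bounds both small parts by $Cd^2P[e_a^2;G_a]/\eta_a$.

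The first inequality in (13) lets us absorb the term $\rho_t/2$. We obtain

$$\rho_t\le\sum_a(O_a+U_a)\le4u+C\sum_a\frac{d^2}{\eta_a}\Big(P[e_a^2;G_a]+P[e_a^2;R_a]\,\mathbf 1\{m_a\le J_a\}\Big).$$

By (3) and Lemma 4, the first term in parentheses has expected sum over time at most $CpL$. For the second, apply Lemma 4 up to the last step $t\le T$ with $m_a\le J_a$. At that step $n_a\le CK(J_a+L)$ by (4). The expected sum is therefore at most $Cq^{-1}p\log(LJ_a)$. Consequently

$$\mathbb E\sum_t\rho_t\le\mathbb E\sum_t\sum_a(O_a+U_a)\le4n'u+C\sum_a\frac{\beta_a}{\eta_a}.\tag{14}$$

### C.4 Boosting costs

The small parts of $B_a$ for minor and starved arms total at most $u+\rho_t/4$, which (14) controls. We bound the remaining parts in two ranges of $m_a$.

**Steps with $m_a<J_a$.** The large part is at most $3w_a\,qP(R_a)$, and it vanishes unless $w_a>\eta_a/6$. The small part of a leading arm that is not starved is at most $q\,b_a(\min\{\eta_a/2,3w_a\})$, and here $P(X_a)\le2P(R_a)$. Both are at most

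$$C\min\{w_a,w_a^2/\eta_a\}\,qP(R_a).$$

Now $qP(R_a)$ is the conditional probability that $m_a$ increases, and $w(j)^2\le\beta_a/j$ for $j\le J_a$. The expected total is thus at most

$$C\sum_{j\le J_a}\min\Big\{\sqrt{\frac{\beta_a}j},\ \frac{\beta_a}{j\eta_a}\Big\}\le C\log(2d)\,\frac{\beta_a}{\eta_a}.\tag{15}$$

For the last inequality, split the sum at $\beta_a/\eta_a^2$ and use (10).

**Steps with $m_a\ge J_a$.** Only the small part of a leading arm remains. Since $w_a\le\eta_a/(16d)$, it is at most

$$\frac{\eta_a}{d^2}\,q\,P(\gamma_a>\eta_a)\,\mathbf 1\{a\text{ is eligible}\}.$$

Let $Q$ count the steps $t\le T$ at which $m_a\ge J_a$, arm $a$ is boosted, and $\gamma_a(x_t)>\eta_a$. The expected total cost is at most $\eta_ad^{-2}\,\mathbb EQ$. We show that $\mathbb EQ\le CJ_a$.

Take a step $t$ counted by $Q$, other than the last one. It stores the witness $y=x_t$. At the next boost of $a$, at some step $t'\le T$, an arm $c\ne a$ satisfies

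$$f_a(y)-f_c(y)<4dw_a\le\eta_a/4.$$

Here $\Delta_c(y)>\eta_a$ and $|e_a(y)|\le\eta_a/4$. It follows that $e_c(y)>\Delta_c(y)/2>w(J_a)/4$. So $c$ is $J_a$-inaccurate at $y$, and Lemma 3(b) gives

$$m_c\le M_c(J_a),\qquad w_c>\max\{2w(J_a),4\Delta_c(y)\}.$$

Counts only increase, so these inequalities also hold at the earlier step $t$.

At step $t$, either $y\in W_c$, or the greedy arm $c'$ at $y$ satisfies

$$f_{c'}(y)>f_c(y)+w_c\ge\mu_*(y)+\tfrac58w_c>\mu_*(y)+w(J_a).$$

In the second case $c'$ is $J_a$-inaccurate and $y\in W_{c'}$. Either way, at step $t$ the context $x_t$ lies in $W_c$ for some arm $c$ with $m_c\le M_c(J_a)$. Thus $Q\le1+\sum_cQ_c$, where

$$Q_c=\#\{t\le T:\ A_t=a,\ x_t\in W_{c,t},\ m_{c,t}\le M_c(J_a)\}.$$

The process

$$\exp\sum_{s<t}\big(\mathbf 1\{A_s=a,\ x_s\in W_{c,s}\}-2qP(W_{c,s})\big)$$

is a supermartingale. By Ville's inequality, the maximum $\zeta_c'$ of its logarithm has expectation at most $1$. The steps $t\le T$ with $m_c\le M_c(J_a)$ form an initial segment. So (2) and (7) give, pathwise,

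$$Q_c\le4\big(2M_c(J_a)+3Z_c\big)+\zeta_c'.$$

Summing over $c$ gives $\mathbb EQ\le C(J_a+L)\le CJ_a$. By (10), the expected cost of these steps is at most $C\beta_a/\eta_a$.

### C.5 Summing over epochs

By (13), (14), (15) and the last bound, the first $n'$ steps of an epoch have regret at most

$$Cn'u+Cd^3\log(2d)\sum_a\frac{\lambda(J_a)}{\bar\delta_a}.\tag{16}$$

Let $\ell_a=\log(2dpK/\bar\delta_a)$. From (10),

$$\frac{LJ_a}{\log(LJ_a)}\le \frac{Cd^6pL^2}{\bar\delta_a^2},$$

so $\log(LJ_a)\le C(\log L+\ell_a)$. In epoch $i$ we have $L=2^iK$, and therefore $\lambda(J_a)\le CpK(2^i+\ell_a)$.

Suppose step $n$ lies in epoch $i_n$. Either $i_n=1$, or $n$ exceeds the length of the previous epoch. In both cases $2^{i_n}K\le2K+2\log n$. Hence

$$\sum_{i\le i_n}K(2^i+\ell_a)\le CK\big(2^{i_n}+\ell_a^2\big)\le C\big(\log n+K\ell_a^2\big).$$

Summing (16) over the epochs proves the theorem. ∎

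## Appendix D. Proof of Theorem 2

Two Bernoulli laws with means in $[1/4,3/4]$ at distance $v$ have divergence at most $16v^2/3$. In this proof $n_a(t)$ is the number of pulls of $a$ in the first $t$ steps.

**Case 1: $a$ is dominated.** For $c\ne a$, the largest advantage of $c$ under $\nu_s$ is concave and nondecreasing in $s$, and is nonzero at $s=0$. So it vanishes for at most one $s<0$. We can therefore choose $s\in(-2\delta,-\delta)$ such that all gaps of $\nu_s$ are positive.

Under $\nu_s$, arm $a$ is better than all others by a fixed amount on a set of some probability $\omega>0$. By consistency, the event $\{n_a(n)<\omega n/2\}$ has probability tending to one under $\nu_0$. Under $\nu_s$ it has probability $o(n^{\alpha-1})$ for every $\alpha>0$. The chain rule and data processing give

$$\tfrac{64}3\,\delta^2\,\mathbb E_{\nu_0}n_a(n)\ge(1-o(1))\log n.$$

Each pull of $a$ costs at least $\delta$ under $\nu_0$. This proves the claim, since $0\in I$.

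**Case 2: $a$ is leading.** Let $X_a=\{\gamma_a\ge0\}$, which has positive probability. It is covered by the convex sets

$$D_c=\{\mu_a\ge\mu_c\ge\mu_{c'}\text{ for all }c'\ne a\},\qquad c\ne a.$$

Choose $c$ with $P(D_c)\ge P(X_a)/K$. On $D_c$ we have $\Delta_c=\gamma_a\le\delta$. By the choice of $a$, every dominated arm has gap larger than $\delta$, so $c$ is leading.

Join a point of $D_c$ to a point where $c$ is strictly best. This segment contains a point $y$ with $\mu_a(y)=\mu_c(y)$, and $y\in D_c$. Contract $D_c$ towards $y$ with parameter $1/(2d)$. By Assumption 1, the set

$$V=\Big\{0\le\gamma_a\le\Big(1-\frac1{2d}\Big)\delta\Big\}$$

satisfies $P(V)\ge P(X_a)/(2K)$.

We may assume $\sup_{s\in I}\mathrm{Reg}_{\nu_s}(t)=O(\log t)$, since otherwise there is nothing to prove. By Lemma 1(a), the set $\{\gamma_a\ge-\delta/(4d)\}$ has probability at most $2P(X_a)$. Outside it, a pull of $a$ costs at least $\delta/(8d)$ under every $\nu_s$ with $s\in I$. Hence

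$$\mathbb E_{\nu_s}n_a(t)\le3tP(X_a)$$

for all large $t$, uniformly over $s\in I$.

Let $v_t=(128\,tP(X_a))^{-1/2}$. Fix $x\in V$ and $0<v\le v_t$. For large $t$, both shifts $s_\pm=\gamma_a(x)\pm v$ lie in $I$. The two laws of the history before step $t$ have divergence at most $64\,tP(X_a)v^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

In context $x$, playing $a$ costs $v$ under $\nu_{s_+}$, and playing any other arm costs at least $v$ under $\nu_{s_-}$. The two expected costs therefore sum to at least $v/2$.

Integrate over $v$ and $x$. Since $I$ has length $\delta$, the regret of step $t$, averaged over uniform $s\in I$, is at least

$$\frac{P(V)}{\delta}\int_0^{v_t}\frac v2\,dv=\frac{P(V)\,v_t^2}{4\delta}\ge\frac1{1024\,K\delta\,t}.$$

Summing over $t\le n$ completes the proof. ∎
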